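# A Sharp Growth Condition on the Action Sets for Estimation and Control under Discounted Criterion

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Take a discrete-time Markov control process with known transition law, whose cost at stage $t$ is $\bar c(x_t,a_t,\eta_t)$. Here $x_t$ is the state, $a_t$ is the action, and $\{\eta_t\}$ is an observable i.i.d. sequence with unknown distribution $\theta$.

For this problem, Hilgert & Minjárez-Sosa (2009) construct asymptotically discount optimal policies in two situations. Either $\theta$ has a density, or $\theta$ is arbitrary and the normalized costs are equicontinuous in the exogenous variable. They regard equicontinuity as the price of leaving $\theta$ unrestricted.

We determine how far one can go with neither hypothesis when the action sets are finite. Let $K_t$ bound the number of actions at the states that can be reached at stage $t$. Keep the growth and drift conditions of that work, and allow randomized policies. We prove that every such model has a single policy that is asymptotically discount optimal for all $\theta$ **if and only if**

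$$\sum_{t=0}^{n}(\log K_t)^2=o(n^2). \tag{1}$$

For nondecreasing $K_t$, this means $\log K_n=o(\sqrt n)$.

The main contribution is the necessity of (1). Estimation alone would suggest the much weaker condition $\log K_n=o(n)$. For example, with $e^{\sqrt n}$ actions and bounded costs, all action values at any prescribed state of stage $n$ can be estimated with mean error $O(n^{-1/4})$. Nevertheless, there is such a model in which every policy fails for some $\theta$. The cause is feedback. Good actions carry information about the sample, the state records that information, and the system is led to states at which the sample is of no use.

Section 2 presents the model and the earlier work. Section 3 contains the main theorem and its proof, and Section 4 discusses the scope of the result.

**Remark 1.1** *Measurability is understood in the Borel sense, and $\mathbb P(S)$ is the set of probability measures on $S$. Logarithms are natural unless a base is shown, and $\log_2^+y:=\log_2\max\{1,y\}$. The constant $C$ may change from line to line.*

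## 2. The adaptive control problem with arbitrary cost distribution

### 2.1 Control model

We consider a model

$$\mathcal M=(X,A,\{A(x)\},Q,S,\theta,\bar c),$$

where the state, action and disturbance spaces $X,A,S$ are Borel, and so is $\mathbb K=\{(x,a):a\in A(x)\}$. Given the past and $(x_t,a_t)$, the variables $x_{t+1}$ and $\eta_t$ are independent, with laws $Q(\cdot|x_t,a_t)$ and $\theta$. Only $\theta\in\mathbb P(S)$ is unknown. The mean cost is $c(x,a)=\int\bar c(x,a,s)\,\theta(ds)$.

**Assumption 2.1** *a) Each $A(x)$ is finite and nonempty.*

*b) The function $\bar c$ is measurable, and $0\le\bar c(x,a,s)\le W(x)$ for a measurable $W\ge1$.*

*c) There are $p>1$, $\beta_0\in(0,1)$ and $b_0\ge0$ such that $\int W^p(y)\,Q(dy|x,a)\le\beta_0W^p(x)+b_0$ on $\mathbb K$.*

By the Lusin–Novikov theorem the sets $A(x)$ can be enumerated measurably, so sums and extrema over $A(x)$ preserve measurability. Define the monotone sublinear operator

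$$\bar Qu(x):=\max_{a\in A(x)}\int u(y)\,Q(dy|x,a).$$

Jensen's inequality gives $\bar QW\le\beta_0^{1/p}W+b_0^{1/p}$. Hence

$$\bar Q^jW\le\kappa W\quad(j\ge0),\qquad \kappa:=1+b_0^{1/p}/(1-\beta_0^{1/p}). \tag{2}$$

**Definition 2.2** *Let $K=\{K_t\}_{t\ge0}$ be a sequence of integers $K_t\ge2$. The model has profile $K$ at $x$ if there are Borel sets $X_0=\{x\},X_1,\dots$ such that $|A(y)|\le K_t$ and $Q(X_{t+1}|y,a)=1$ for all $y\in X_t$, $a\in A(y)$. We put*

$$L_n:=\sum_{t=0}^n(\log K_t)^2,\qquad \rho:=\limsup_{n\to\infty}\frac{\sqrt{L_n}}{n}\in[0,\infty].$$

Thus (1) says that $\rho=0$.

### 2.2 Admissible policies

A policy $\pi$ draws $a_t\in A(x_t)$ from a stochastic kernel given $(x_0,a_0,\eta_0,\dots,\eta_{t-1},x_t)$. It may use every component of the model except $\theta$, with no computational restriction. This class contains the deterministic policies used by Hilgert & Minjárez-Sosa (2009).

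We write $E_x^{\pi,\theta}$ for the expectation when $x_0=x$. Assumption 2.1(c) gives

$$E_x^{\pi,\theta}W^p(x_n)\le W^p(x)+b_0/(1-\beta_0). \tag{3}$$

### 2.3 Discounted criterion

Fix $\alpha\in(0,1)$, and let $V^*$ be the optimal $\alpha$-discounted cost when $\theta$ is known. By standard dynamic programming (Hernández-Lerma & Lasserre, 1996 and 1999),

$$V^*(x)=\min_{a\in A(x)}q^*(x,a),\qquad q^*(x,a):=c(x,a)+\alpha\int V^*(y)\,Q(dy|x,a),$$

and $0\le q^*\le\kappa W/(1-\alpha)$. The discrepancy function is $\Phi:=q^*-V^*\ge0$, and it depends on $\theta$. Telescoping, with (3), yields

$$E_x^{\pi,\theta}\Big[\sum_{t\ge n}\alpha^{t-n}c(x_t,a_t)-V^*(x_n)\Big]=\sum_{t\ge n}\alpha^{t-n}E_x^{\pi,\theta}\Phi(x_t,a_t). \tag{4}$$

Following Schäl (1987), $\pi$ is *asymptotically discount optimal* from $x$ if (4) tends to zero. This is equivalent to $E_x^{\pi,\theta}\Phi(x_n,a_n)\to0$. We call $\pi$ *universal at $x$* if this holds for every $\theta\in\mathbb P(S)$.

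### 2.4 Overview of earlier results

Empirical adaptive policies for arbitrary distributions are studied in (Hilgert & Minjárez-Sosa, 2006 and 2009). For finite models with exogenous i.i.d. inputs and otherwise known dynamics, nearly minimax sample bounds are given in (Pla et al., 2026). These works do not address the threshold (1).

The closest results belong to adaptive data analysis, where a mechanism holding a sample answers questions that an analyst chooses in the light of earlier answers (Dwork et al., 2015).

On the positive side, $k$ successive choices among $K$ options can be made to constant accuracy with about $\sqrt k\log K$ observations (Bassily et al., 2016), using the exponential mechanism of McSherry & Talwar (2007). Our sufficiency proof adapts this idea to value iteration with a growing sample. It uses the information method of (Russo & Zou, 2016), (Xu & Raginsky, 2017) and (Feldman & Steinke, 2018). For numerical questions, the dependence on the accuracy has recently been settled up to logarithms (Gribelyuk et al., 2026).

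On the negative side, Hardt & Ullman (2014) and Steinke & Ullman (2015) developed the fingerprinting attack. It gives a score to each point of the population and hides later questions from points with high scores. Lyu & Talwar (2025) obtain bounds of order $\sqrt k\log K$, at constant accuracy, for $K$ numerical questions asked in $k$ rounds. Steinke & Ullman (2017) use a conjugate prior to prove lower bounds for differentially private selection. We borrow both the scores and the use of a conjugate prior.

These attacks rely on an analyst who knows more about the distribution than the mechanism does. In a control model the role of the analyst is played by $Q$, which is public and does not depend on $\theta$. For analysts without such an advantage, Elder (2016) defeats a restricted family of mechanisms. Nissim et al. (2023) defeat computationally bounded mechanisms under a cryptographic assumption.

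We must defeat all policies, including those that evaluate the sample at states never visited. We must also allow the policy to err with small probability at every stage, and we cannot lose a logarithmic factor. For this purpose we build an error-correcting procedure into the dynamics. Undoing recent steps, and counting errors over all recent windows, are ideas from interactive coding (Schulman, 1992; Franklin et al., 2015).

## 3. Adaptive control of stochastic systems with growing action sets

We keep the empirical value iteration of Hilgert & Minjárez-Sosa (2009). Put $V_0=0$ and, for $n\ge1$,

$$c_n(x,a)=\frac1n\sum_{i<n}\bar c(x,a,\eta_i),\qquad q_n=c_n+\alpha\int V_{n-1}\,dQ,\qquad V_n(x)=\min_{a\in A(x)}q_n(x,a). \tag{5}$$

Let $\ell(x)=\log\max\{2,|A(x)|\}$, and define

$$\hat L_n=\sum_{t=0}^n\ell(x_t)^2,\qquad \tau_n=\frac{\hat L_n^{1/4}}{\ell(x_n)\sqrt n}.$$

The policy $\hat\pi$ draws $a_0$ uniformly. For $n\ge1$ it chooses $a_n=a$ with probability proportional to

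$$\exp\big(-q_n(x_n,a)/(\tau_nW(x_n))\big). \tag{6}$$

It does not need to know the profile.

**Theorem 3.1** *Fix $\alpha\in(0,1)$ and a sequence $K$ as in Definition 2.2.*

*a) Suppose that Assumption 2.1 holds and the model has profile $K$ at $x$. Then, for all $\theta$ and $n\ge1$,*

$$E_x^{\hat\pi,\theta}\,\frac{\Phi(x_n,a_n)}{W(x_n)}\le C\Big(\frac{L_{2n}}{n^2}\Big)^{1/4}, \tag{7}$$

*where $C$ depends only on $\alpha$ and $\kappa$. If $\rho=0$, the randomized policy $\hat\pi$ is universal at $x$.*

*b) Suppose that $\rho>0$. There is a model with countable discrete $X$ and $A$, compact metric $S$, continuous $\bar c$ with values in $[0,1]$, and profile $K$ at a state $x$, with the following property. For every policy $\pi$, randomized or not, there is $\theta$ such that*

$$\limsup_{n\to\infty}E_x^{\pi,\theta}\Phi(x_n,a_n)\ge c_\alpha\min\{1,\rho\}, \tag{8}$$

*where $c_\alpha>0$ depends only on $\alpha$.*

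The model in (b) satisfies Assumption 2.1 with $W\equiv1$. It also satisfies Assumptions 2.3 and 3.4(b) of Hilgert & Minjárez-Sosa (2009), which are all the hypotheses of their empirical theorem except equicontinuity.

The construction also gives a bound for finite models.

**Corollary 3.2** *There are $c_\alpha,C_\alpha>0$ such that the following holds whenever $n\ge C_\alpha$ and $\log K\ge C_\alpha(\log n)^2$. There is a finite model, with costs in $[0,1]$, at most $K$ actions per state and an initial state $x$, in which every policy satisfies*

$$\sup_\theta\ \max_{n/2\le t<n}E_x^{\pi,\theta}\Phi(x_t,a_t)\ge c_\alpha\min\Big\{1,\frac{\log K}{\sqrt n}\Big\}.$$

In particular, the rate $\sqrt{(\log K)/n}$ for a single decision among $K$ options does not carry over to control. Part (a) is proved in Subsections 3.1 and 3.2, and the lower bounds in Subsections 3.3 to 3.6.

### 3.1 Preliminaries

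Assume the hypotheses of Theorem 3.1(a), and write $E=E_x^{\hat\pi,\theta}$.

Suppose that the recursion for $q_n,V_n$ in (5) is also run with costs $c_t'$ and initial function $V_0'$. Put $e_t(y)=\max_a|c_t(y,a)-c'_t(y,a)|$. By induction,

$$\max_a|q_n-q_n'|(\cdot,a)\le\sum_{j=0}^{n-1}\alpha^j\bar Q^je_{n-j}+\alpha^n\bar Q^n|V_0-V_0'|. \tag{9}$$

We shall also use the inequality $1/(n-j)\le(j+1)/n$, valid for $0\le j<n$.

**Lemma 3.3** *The mutual information between $\eta=(\eta_0,\dots,\eta_{n-1})$ and $T=(x_0,a_0,\dots,x_n)$ is at most $C\sqrt{L_n}$.*

**Proof.** Replace $\eta_i$ by an independent copy, and call the new sample $\eta^{(i)}$. Each $c_t$ changes by at most $W/t$. By (2) and (9), $q_t$ changes by at most $CW/t$, and it does not change if $t\le i$. Thus, for a fixed state-action history, the logarithms of the probabilities in (6) change by at most $C/(t\tau_t)$.

Two laws whose log-likelihood ratio is bounded in absolute value by $\delta$ have Kullback–Leibler divergence at most $\min\{\delta,\delta(e^\delta-1)\}\le2\delta^2$. Independence of the $\eta_i$, convexity of the divergence and the chain rule now give

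$$\begin{aligned}
I(\eta;T)&\le\sum_{i<n}I\big(\eta_i;T\mid(\eta_l)_{l\ne i}\big)
\le\sum_{i<n}E\,\mathrm{KL}\big(P_{T|\eta}\,\|\,P_{T|\eta^{(i)}}\big)\\
&\le C\,E\sum_{t=1}^{n-1}\frac{t}{(t\tau_t)^2}
=C\,E\sum_{t=1}^{n-1}\frac{\hat L_t-\hat L_{t-1}}{\hat L_t^{1/2}}\le2C\sqrt{L_n}.\qquad\blacksquare
\end{aligned}$$

**Lemma 3.4** *Let $e_t=\max_a|c_t-c|(\cdot,a)$. For $t\ge1$, $j,n\ge0$, $\lambda>0$ and each fixed $y\in X_n$,*

$$E\exp\Big(\lambda\frac{\bar Q^je_t(y)}{\bar Q^jW(y)}\Big)\le2K_n\cdots K_{n+j}\,e^{\lambda^2/(8t)}.$$

**Proof.** For $j=0$, apply Hoeffding's lemma to each action and each sign.

For the induction step, let $P_a(dz)$ be the probability on $X_{n+1}$ proportional to $\bar Q^jW(z)\,Q(dz|y,a)$. Then

$$\frac{\bar Q^{j+1}e_t(y)}{\bar Q^{j+1}W(y)}\le\max_{a\in A(y)}\int\frac{\bar Q^je_t}{\bar Q^jW}\,dP_a .$$

Exponentiate, bound the maximum by a sum, and apply Jensen's inequality and the induction hypothesis. ∎

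### 3.2 Proof of Theorem 3.1(a)

Let $x'$ be a copy of $x_n$ independent of $\eta$. The Donsker–Varadhan inequality states that

$$Ef(\eta,x_n)\le I(\eta;x_n)+\log Ee^{f(\eta,x')}$$

for bounded measurable $f$. Combine it with Lemmas 3.3 and 3.4 and optimize over $\lambda$. With $\delta_n=(L_{2n}/n^2)^{1/4}$, we obtain for $j<n$

$$E\frac{\bar Q^je_{n-j}(x_n)}{\bar Q^jW(x_n)}\le\left(\frac{C\sqrt{L_n}+\log(2K_n\cdots K_{n+j})}{2(n-j)}\right)^{1/2}\le C(j+1)\delta_n .$$

Let $\Delta_n=\max_a|q_n-q^*|(x_n,a)/W(x_n)$. Apply (9) with $c_t'=c$ and $V_0'=V^*$. Together with (2), it gives $E\Delta_n\le C\delta_n+C\alpha^n\le C\delta_n$.

The law (6) has entropy at most $\ell(x_n)$. Hence the conditional mean of $q_n(x_n,a_n)-V_n(x_n)$, given the history, is at most

$$\tau_n\ell(x_n)W(x_n)\le\delta_nW(x_n).$$

Since $\Phi(x_n,a_n)\le q_n(x_n,a_n)-V_n(x_n)+2W(x_n)\Delta_n$, we get (7).

Finally, $\Phi/W$ is bounded. By Hölder's inequality and (3), $E\Phi(x_n,a_n)=O(\delta_n^{1-1/p})$ uniformly in $\theta$. This tends to zero when $\rho=0$. ∎

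### 3.3 A selection game

The lower bound comes from a finite game. In each round the player guesses which letters of an alphabet are more probable than average. Good guesses give the observed sample points unusually high scores, and points with high scores have their later letters erased.

To recognize a high score one needs the mean score, which depends on the unknown distribution. If the erasure rule used this mean, the erasures along unplayed branches could disclose it. We therefore make the player report the means. A stack, medians and objections protect the game against wrong reports.

**Parameters.** Let $1\le k\le n$. Let $d_1,\dots,d_k$ be powers of two in $[d_0,n]$, where $d_0\ge2000$ is an absolute constant fixed in Subsection 3.5. Put

$$w_j=d_j^2,\qquad u_j=w_1+\dots+w_j,\qquad U=u_k,\qquad Z=4U.$$

Round $j$ has *weight* $w_j$ and occupies the interval $(u_{j-1},u_j]$ of an auxiliary clock, with $u_0=0$.

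At the start of round $j$, a tag $\xi_j$ is drawn uniformly from $\{1,\dots,M\}$, where $M$ will be large. The sequence

$$h_j=(\xi_1,a_1,\dots,a_{j-1},\xi_j)$$

is a *node* of round $j$. Whenever a node is under discussion, $h_i$ denotes its ancestor in round $i$.

**The stack.** The game keeps a stack of slots, initially empty and numbered $1,2,\dots$ from the bottom. Each slot is labelled by a round. A *dyadic interval* is a set of slots $I=(lm,(l+1)m]$, where $l\ge0$ is an integer and $m=|I|$ is a power of two.

If the stack has height $z$ at the start of round $j$, that round proceeds in three steps.

*Step 1: trimming.* For each power of two $m$, put

$$z(m)=\max\{0,\,m(\lfloor z/m\rfloor-1)\}.$$

Keep only the lowest $z_j:=z(w_j)$ slots. They form the *trimmed stack* of round $j$. For each power of two $m\ge w_j$, split $(z(2m),z(m)]$ into dyadic intervals of length $m$. This gives a partition $\mathcal I_j$ of $(0,z_j]$.

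We always have $z(m)>z-2m$, and $z(m)\le z-m$ when $z(m)>0$. Therefore:

- **(T1)** Trimming removes fewer than $2w_j$ slots. It removes at least $w_j$ slots if $z_j>0$.
- **(T2)** Each $I\in\mathcal I_j$ satisfies $|I|\ge w_j$ and $z-3|I|<\max I\le z-|I|$. In particular, $\mathcal I_j$ has at most two intervals of each length.

*Step 2: centres.* Let $I\in\mathcal I_j$. For each integer in the clock window $(u_{j-1}-|I|/4,\,u_{j-1}]$, take the report on $I$ (see Step 3) made in the round containing that integer. The *centre* $r_{j,I}$ is the lower median of these $|I|/4$ numbers.

*Step 3: action.* The action $a_j$ has three components.

- A *guess* $G_j\subset\{1,\dots,d_j\}$.
- A *decision*, which is a push or an objection. A *push* adds $4w_j$ slots labelled $j$. An *objection* adds nothing and names a pair $(i,I)$, where $i$ is $j$ or a label on the trimmed stack, and $I\in\mathcal I_i$.
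- A *report* in $\{0,\dots,Z\}$ for each dyadic $I\subset(0,z']$ with $\max I>z'-4|I|$, where $z'$ is the height after the decision. There are at most four such intervals of each length.

We check that Step 2 is well defined. By (T2), $2|I|\le z\le4u_{j-1}$, so the window lies in $(0,u_{j-1}]$. If round $i$ meets the window, then rounds $i+1,\dots,j-1$ have total weight less than $|I|/4$. They add fewer than $|I|$ slots and remove fewer than $|I|/2$. By (T2), the present slots of $I$ were already in place at the end of round $i$, and $I$ received a report in that round.

As long as a slot labelled $i$ survives, the slots beneath those labelled $i$ are exactly the trimmed stack of round $i$.

The height never exceeds $Z\le4n^3$. Counting the three components, round $j$ has at most

$$2^{\,d_j+C_0(\log n)^2} \tag{10}$$

actions, where $C_0$ is an absolute constant.

**Disturbances and rewards.** A disturbance is an array $s=(s_h)$ indexed by all nodes. For a node $h$ of round $j$, we have $s_h\in\{1,\dots,d_j\}\cup\{*\}$, where $*$ means "erased". The array with all entries erased is called *blank*.

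We say that $s$ is *visible* on a set $I$ of slots if $s_{h_i}\ne *$ for every label $i$ occurring in $I$. If $i(y)$ denotes the label of slot $y$, the *score* of $s$ on $I$ is

$$\sigma_I(s)=\sum_{y\in I}\frac{1\{s_{h_{i(y)}}\in G_{i(y)}\}}{d_{i(y)}}.$$

Define a tolerance, and a threshold that grows with an age $D\ge0$, by

$$\epsilon_I=80(Z|I|)^{1/4},\qquad \Lambda_I(D)=\epsilon_I\big(3+2\log_2^+(4D/|I|)\big).$$

By (T2), with an absolute constant $C_1$,

$$\sum_{I\in\mathcal I_j}\Lambda_I(U)\le160\sqrt Z\sum_{l\ge0}2^{-l/4}(5+2l)=:C_1\sqrt U. \tag{11}$$

The convergence of this series is what avoids a logarithmic loss.

The reward $R(h_j,a_j,s)$ is zero if $s$ is blank. Otherwise it is $R^1+R^2+R^3$, with the following terms.

- $R^1=1\{s_{h_j}\in G_j\}-|G_j|/d_j$ if $s_{h_j}\ne*$, and $R^1=0$ otherwise.
- $R^2=1/2$ for a push. For an objection $(i,I)$, $R^2$ is the indicator that $s$ is visible on $I$ and $|\sigma_I(s)-r_{i,I}|>\Lambda_I(u_{j-1}-u_{i-1})$.
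- $R^3$ is the indicator that $\sigma_I(s)$ is within $\epsilon_I$ of the report, for every reported interval $I$ on which $s$ is visible.

Thus $-1\le R\le3$.

**The prior.** Independently for each node $h$, draw a probability vector $\zeta_h$ uniformly from the simplex on its alphabet. Given $\zeta=(\zeta_h)$, let the letters $Y_h\sim\zeta_h$ be independent.

Define $s=s(Y)$ by recursion on the rounds. At a node $h$ of round $j$, put $s_h=Y_h$ if

$$s\text{ is visible on }(0,z_j]\quad\text{and}\quad\sigma_{(0,z_j]}(s)\le\sum_{I\in\mathcal I_j}r_{j,I}+(C_1+20)\sqrt U. \tag{12}$$

Otherwise put $s_h=*$. This rule does not involve $\zeta$ and reads only unerased letters. Letters of the first round are never erased.

Let $\nu_\zeta$ be the law of $s(Y)$, and set

$$\theta_\zeta=\omega\nu_\zeta+(1-\omega)\delta_{\rm blank},\qquad \omega=\min\Big\{1,\frac{c_1\sqrt U}{n}\Big\},\qquad c_1=\frac1{100(2C_1+24)}. \tag{13}$$

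A *player* receives in advance $n$ independent observations $\eta_0,\dots,\eta_{n-1}$ from $\theta_\zeta$. It chooses $a_j$ using these observations, the node $h_j$ and independent private randomness. The tags are independent of one another, of $\zeta$, of the observations and of the private randomness.

An action is a *mistake* if its mean reward under $\nu_\zeta$ is more than $0.01$ below the best mean reward at its node.

**Proposition 3.5** *If $M$ is large enough, then for every player there is a round in which the probability of a mistake, averaged over the prior, exceeds $10^{-5}$.*

### 3.4 Stability of the game under mistakes

In this subsection, $\zeta$ and a play of the game are fixed. Probabilities and mean rewards refer to $Y$ and $s=s(Y)$.

Put $\mu_I=E\sigma_I(Y)$. A label $i$ fills $m_i\le4w_i$ slots of $I$, so

$$\operatorname{Var}\sigma_I(Y)\le\sum_i\frac{m_i^2}{4w_i}\le|I|,\qquad
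P\big(|\sigma_I(Y)-\mu_I|>\epsilon_I/2\big)\le\frac{(|I|/Z)^{1/2}}{1600}. \tag{14}$$

If $s$ is visible on $I$, then $\sigma_I(s)=\sigma_I(Y)$.

Over the intervals reported in one round, the probabilities in (14) sum to less than $0.01$. So for any guess and decision, reporting the integers nearest to the $\mu_I$ gives $ER^3\ge0.99$. Also, $R^1$ depends on the action only through the guess, and $R^2$ only through the decision. We deduce:

- **(N)** If an action is not a mistake, then $ER^3\ge0.98$, and each of $ER^1$ and $ER^2$ is within $0.02$ of its maximum.

Call round $i$ *sound* if $|r_{i,I}-\mu_I|\le\Lambda_I(U)$ for all $I\in\mathcal I_i$. By (11), a sound round satisfies

$$\Big|\sum_{I\in\mathcal I_i}r_{i,I}-\mu_{(0,z_i]}\Big|\le C_1\sqrt U. \tag{15}$$

**Lemma 3.6** *If round $i$ and all labels on its trimmed stack are sound, then $P(s_{h_i}\ne*)\ge0.99$.*

**Proof.** Let $l$ run through those labels in increasing order, followed by $i$. The variables $\sigma_{(0,z_l]}(Y)-\mu_{(0,z_l]}$ are partial sums of independent centred variables with total variance at most $4U$. By Kolmogorov's inequality, with probability at least $0.99$ none of them exceeds $20\sqrt U$. On this event, (15) shows successively that (12) holds at each $h_l$. ∎

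Call round $j$ *calm* if, for every $v\ge w_j/4$, the rounds with mistakes cover a length less than $v/10$ of the clock window $(u_{j-1}-v,u_{j-1}]$.

**Lemma 3.7** *Let $j$ be calm. Let $i$ be $j$ or a label on its trimmed stack, and put $D=u_{j-1}-u_{i-1}$. Then*

$$|r_{i,I}-\mu_I|\le\Lambda_I(D)-\epsilon_I\qquad\text{for all } I\in\mathcal I_i. \tag{16}$$

*In particular, all these rounds are sound.*

**Proof.** We use induction on $i$, going up the stack. Fix $I\in\mathcal I_i$. All labels beneath $i$ are sound by the induction hypothesis. Apply Lemma 3.6 to the highest of them. By (12), $s$ is then visible on $I$ with probability at least $0.99$.

If $i=j$, then $|I|\ge w_j$. If $i<j$, then round $j$ trims at least $w_j$ slots, all added in rounds $i,\dots,j-1$, and so $D\ge w_j/4$.

*Case 1: $D\le|I|/2$.* Apply calmness with $v=D+|I|/4$. Mistakes cover less than $3/10$ of the window that defines $r_{i,I}$.

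Consider a round meeting this window whose action is not a mistake. By (N) and (14), there is positive probability that simultaneously $R^3=1$, $s$ is visible on $I$, and $|\sigma_I(Y)-\mu_I|\le\epsilon_I/2$. The report of that round is therefore within $2\epsilon_I$ of $\mu_I$. The same holds for the median, and $2\epsilon_I\le\Lambda_I(D)-\epsilon_I$.

*Case 2: $D>|I|/2$.* Here $i<j$ and $\Lambda_I(D)=\Lambda_I(D/2)+2\epsilon_I$. If (16) fails, then

$$|r_{i,I}-\mu_I|>\Lambda_I(D/2)+\epsilon_I .$$

Let $i,\dots,l$ be the rounds that start at a clock time in $[u_{i-1},u_{i-1}+D/2]$. Then $l<j$, and their total weight $D'$ exceeds $D/2$.

In each of these rounds the objection $(i,I)$ is available, and by (14) it has $ER^2\ge0.98$. By (N), every push among them is a mistake. Let $D''$ be the total weight of these pushes. Round $i$ is one of them, so $D''\ge w_i$.

The lowest slot labelled $i$ survives until round $j$. By (T1), rounds $i+1,\dots,l$ therefore trim at least $D'-w_i$ slots, all supplied by these pushes. Hence

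$$4D''\ge D'-w_i\ge D'-D'',$$

and $D''>D/10$. This contradicts calmness with $v=D$. ∎

For a node $h$ of round $j$, define

$$\mathrm{tv}_h=\max_G\big(\zeta_h(G)-|G|/d_j\big),\qquad g_j=\zeta_{h_j}(G_j)-|G_j|/d_j .$$

Call round $j$ *good* if it is calm, its action is not a mistake, and $\mathrm{tv}_{h_j}\ge1/3$.

**Lemma 3.8** *a) In a good round the decision is a push, and $g_j\ge1/4$.*

*b) The total weight of the rounds that are not calm is at most $100$ times the total weight of the rounds with mistakes.*

**Proof.** a) By (14) and (16), every objection has $ER^2\le0.01$. So (N) forces a push.

The event $\{s_{h_j}\ne*\}$ is independent of $Y_{h_j}$. It has probability at least $0.99$ by Lemmas 3.6 and 3.7. Thus $ER^1=P(s_{h_j}\ne*)\,g_j$, and (N) gives $g_j\ge1/3-0.02/0.99>1/4$.

b) If round $j$ is not calm, some $v\ge w_j/4$ witnesses this. The interval $(u_{j-1}-v,u_j]$ contains the round and has length at most $5v$. At least $1/50$ of it is covered by mistakes.

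From this finite family of intervals, choose a subfamily with the same union that covers no point more than twice. Summing the lengths proves the claim. ∎

### 3.5 Proof of Proposition 3.5

Put $\varepsilon=10^{-5}$. Probabilities now refer to the whole experiment. Suppose that in every round the probability of a mistake is at most $\varepsilon$.

**Choice of $d_0$ and $M$.** A uniform probability vector on $d$ letters is obtained by normalizing $d$ independent standard exponential variables. By the law of large numbers, $\mathrm{tv}_h\to e^{-1}>1/3$ in probability as $d\to\infty$. Fix $d_0\ge2000$ so that $P(\mathrm{tv}_h<1/3)\le\varepsilon/4$ for all $d\ge d_0$.

Consider $M$ nodes that differ only in their last tag. By Hoeffding's inequality, the fraction of them with $\mathrm{tv}_h<1/3$ exceeds $\varepsilon/2$ with probability at most $e^{-\varepsilon^2M/8}$. The number of such families is bounded by a polynomial in $M$. So for large $M$, all these fractions are at most $\varepsilon/2$ with probability at least $1-\varepsilon/2$.

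The tag $\xi_j$ is independent of $\zeta$ and the earlier play. It follows that $P(\mathrm{tv}_{h_j}<1/3)\le\varepsilon$ for every player and every $j$.

**Choice of a round.** Let $B$ be the total weight of the rounds that are not good. By Lemma 3.8(b), $EB\le102\,\varepsilon U$. The rounds with $u_j\ge U/2$ have total weight at least $U/2$. Hence one of them, a deterministic round $J$, fails to be good with probability at most $204\,\varepsilon$.

Let $N$ be the number of observations that are not blank, so that $EN\le c_1\sqrt U$. By Markov's inequality, the event

$$\mathcal E=\{J\text{ is good},\ B\le U/100,\ N\le10c_1\sqrt U\}$$

has probability at least $1-204\varepsilon-10200\varepsilon-0.1>3/4$.

Let $f_j\in[0,4w_j]$ be the number of slots labelled $j$ at the end of round $J$. Let $N_j$ count the observations whose entry at $h_j$ is not erased, and let $N_j'$ count those whose entry lies in $G_j$. We compare

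$$\Gamma=\sum_jf_jg_j\qquad\text{and}\qquad \Xi=\sum_j\frac{f_j}{d_j}\big(N_j'-N_j\zeta_{h_j}(G_j)\big).$$

**On $\mathcal E$, the sum $\Gamma$ is large.** By (T1) and Lemma 3.8(a), the height at the end of round $J$ is at least

$$4(u_J-B)-2u_J\ge U-4B.$$

At most $4B$ slots have labels that are not good, and $g_j\ge-1$ always. Therefore

$$\Gamma\ge(U-8B)/4-4B\ge0.19\,U. \tag{17}$$

**On $\mathcal E$, the sum $\Xi$ is small.** By Lemma 3.7, all labels on the stack are sound. An observation whose entries are erased at all these labels contributes nothing to $\Xi$.

For any other observation $s$, let $i$ be the highest label with $s_{h_i}\ne*$. By (12) and (15), the slots beneath those labelled $i$ contribute

$$\sigma_{(0,z_i]}(s)-\mu_{(0,z_i]}\le(2C_1+20)\sqrt U .$$

The slots labelled $i$ contribute at most $4d_i\le4\sqrt U$, and higher slots contribute nothing. Hence

$$\Xi\le(2C_1+24)\sqrt U\,N\le0.1\,U. \tag{18}$$

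**The two sums are close.** Let $\mathcal F$ be generated by the observations, the tags and the private randomness. The whole play is $\mathcal F$-measurable.

For any array $s$ that the erasure rule can produce, $s(Y)=s$ holds exactly when $Y_h=s_h$ at all unerased entries. Thus

$$\theta_\zeta(\{s\})=\omega\prod_{h:\,s_h\ne*}\zeta_h(s_h),$$

while the blank array has probability $1-\omega$. It follows that, given $\mathcal F$, the $\zeta_h$ are independent Dirichlet vectors whose parameters are one plus the observed letter counts.

In particular, the variables $\zeta_{h_j}(G_j)$ are conditionally independent. Their conditional means are

$$\bar\zeta_j=\frac{N_j'+|G_j|}{N_j+d_j},$$

and their conditional variances are at most $1/(4(N_j+d_j))$. By the definitions of $\Gamma$ and $\Xi$,

$$\Gamma-\Xi=\sum_j\frac{f_j}{d_j}(N_j+d_j)\big(\zeta_{h_j}(G_j)-\bar\zeta_j\big).$$

Since $(f_j/d_j)^2\le16w_j$, we obtain

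$$E(\Gamma-\Xi)^2\le4E\sum_jw_j(N_j+d_j)\le4U(EN+\sqrt U)\le8U^{3/2}.$$

As $\sqrt U\ge d_0\ge2000$, Chebyshev's inequality gives $P(\Gamma-\Xi\ge0.09U)<1/2$. But by (17) and (18) this event contains $\mathcal E$, whose probability exceeds $3/4$. This contradiction proves the proposition. ∎

### 3.6 Proof of Theorem 3.1(b) and Corollary 3.2

**Embedding one game.** Choose an integer $H\ge1$ with $\alpha^H/(1-\alpha)\le1/800$. Play the rounds at stages $1\le t_1<\dots<t_k<n$, spaced at least $H$ apart.

The state consists of the time and the record of the game so far. The transition into stage $t_j$ appends the tag $\xi_j$, and the record is deleted after the last round. At stage $t_j$, the actions are those of the game and the cost is $(3-R)/4\in[0,1]$. At stages where no round is played, there is one action, with cost $1$. Neither $Q$ nor $\bar c$ depends on $\zeta$.

Under $\theta_\zeta$, the mean costs of all rounds lie in one interval of length $\omega$. The state after the game does not depend on the play. So two actions at stage $t_j$ have discounted continuation values differing by at most

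$$\omega\alpha^H/(1-\alpha)\le\omega/800.$$

A mistake exceeds the least immediate mean cost by more than $\omega/400$. Hence it has $\Phi\ge\omega/800$.

Every policy defines a player, since it uses only observations among the first $n$. By Proposition 3.5, for every policy there is $j$ with

$$\int E_x^{\pi,\theta_\zeta}\Phi(x_{t_j},a_{t_j})\,P(d\zeta)\ge\frac{10^{-5}}{800}\min\Big\{1,\frac{c_1\sqrt U}{n}\Big\}. \tag{19}$$

**Proof of Corollary 3.2.** For large $n$, choose $k\ge n/(4H)$ stages in $[n/2,n)$, spaced $H$ apart. Put $\ell=\min\{\log K,n\}$, and let every $d_j$ be the power of two in $(\ell/4,\ell/2]$.

If $C_\alpha$ is large, then $d_j\ge\max\{d_0,C_0(\log n)^2\}$. So (10) is at most $2^{2d_j}\le K$. Make the state at time $n$ absorbing. Since $\sqrt U\ge\ell\sqrt n/(8\sqrt H)$, the claim follows from (19). ∎

**Proof of Theorem 3.1(b).** Put $\gamma=\min\{1,\rho\}/2$. There are infinitely many $n$ with $L_{n-1}\ge\gamma^2n^2$. We construct games on successive disjoint ranges of stages.

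Suppose that the earlier games end by stage $n'$, with $n'=0$ for the first game. Choose $n$ as above, so large that $L_{n'}\le\gamma^2n^2/4$. Let $\mathcal T$ be the set of stages $t\in(n',n)$ with $\log K_t\ge\gamma\sqrt n/2$.

The other stages contribute at most $\gamma^2n^2/2$ to $L_{n-1}$. Hence, with $\ell_t=\min\{\log K_t,n\}$,

$$\sum_{t\in\mathcal T}\ell_t^2\ge\gamma^2n^2/2 .$$

Some residue class modulo $H$ carries at least a fraction $1/H$ of this sum. Let $t_1<\dots<t_k$ be the elements of $\mathcal T$ in that class, and let $d_j$ be the power of two in $(\ell_{t_j}/4,\ell_{t_j}/2]$. Then

$$U\ge\frac{\gamma^2n^2}{32H},\qquad d_j\ge\frac{\gamma\sqrt n}{8}.$$

Taking $n$ large enough, we have $d_j\ge\max\{d_0,C_0(\log n)^2\}$, so (10) is at most $2^{2d_j}\le K_{t_j}$. The right side of (19) is at least $c_\alpha\min\{1,\rho\}$, with the same $c_\alpha$ for every game.

Concatenate these games. Let $S$ be the product of their finite disturbance spaces, and let each game read only its own coordinate. Then $S$ is compact and metrizable, $X$ and $A$ are countable, and $\bar c$ is continuous. The model has profile $K$ at its initial state.

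Because $X$ and $A$ are discrete, the continuity conditions in Assumption 2.3 of Hilgert & Minjárez-Sosa (2009) hold. Their Assumption 3.4(b) holds because $\sup_{x,a}\bar c(x,a,s)\equiv1$.

Draw the parameters $\zeta$ of the games independently, and let $\theta$ be the product of the laws (13). Fix a policy. In any one game, the other coordinates of the observations and the tags of the other games act as independent private randomness. Thus (19) applies to each game.

We obtain stages $t^{(1)}<t^{(2)}<\cdots$ at which the prior mean of $E_x^{\pi,\theta}\Phi(x_t,a_t)$ is at least $c_\alpha\min\{1,\rho\}$. Since $0\le\Phi\le1/(1-\alpha)$, the reverse Fatou lemma gives

$$\int\limsup_{m\to\infty}E_x^{\pi,\theta}\Phi(x_{t^{(m)}},a_{t^{(m)}})\,P(d\theta)\ge c_\alpha\min\{1,\rho\}.$$

Therefore (8) holds for some $\theta$. ∎

## 4. Concluding remarks

Under Assumption 2.1, condition (1) is exactly the restriction on the number of actions under which both the density and the equicontinuity hypotheses can be dropped for all models. No monotonicity of the profile is needed.

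The threshold comes from the interaction of estimation and control. If $Q$ does not depend on the action, then $x_n$ is independent of the sample. For bounded costs, Lemma 3.4 with $j=0$ then shows that the empirical minimizer is universal whenever $\log K_n=o(n)$. For general $Q$, bounded costs and $\log K_n\sim\sqrt n$, the same lemma and (9) give

$$\sup_{y\in X_n}E\max_a|q_n-q^*|(y,a)=O(n^{-1/4}).$$

This estimate holds even in the model of Theorem 3.1(b), which has no universal policy.

The result has three limits.

- It concerns the class of all models with a given profile. A particular model may have a universal policy although (1) fails.
- The upper bound (7) is roughly the square root of the lower bounds, so the optimal rate below the threshold is not determined.
- The sufficiency proof uses randomization. We do not know whether deterministic policies suffice under (1). In adaptive data analysis, deterministic mechanisms are strictly weaker (Cohen et al., 2026). The lower bounds above apply to both kinds of policy.

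## 5. References

Bassily, R.; Nissim, K.; Smith, A.; Steinke, T.; Stemmer, U. & Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *Proc. STOC*.

Cohen, E.; Kaplan, H.; Mansour, Y.; Sapir, S.; Stemmer, U. & Tsfadia, E. (2026). Is randomness necessary for adaptive data analysis? arXiv:2607.07085.

Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O. & Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *Proc. STOC*.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

Feldman, V. & Steinke, T. (2018). Calibrating noise to variance in adaptive data analysis. *Proc. COLT*.

Franklin, M.; Gelles, R.; Ostrovsky, R. & Schulman, L.J. (2015). Optimal coding for streaming authentication and interactive communication. *IEEE Trans. Inform. Theory*, Vol. 61.

Gribelyuk, E.; Lin, H.; Lyu, X.; Majid, M.; Woodruff, D.P.; Yu, H. & Zhou, S. (2026). Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

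Hardt, M. & Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *Proc. FOCS*.

Hernández-Lerma, O. & Lasserre, J.B. (1996). *Discrete-Time Markov Control Processes: Basic Optimality Criteria*, Springer, New York.

Hernández-Lerma, O. & Lasserre, J.B. (1999). *Further Topics on Discrete-Time Markov Control Processes*, Springer, New York.

Hilgert, N. & Minjárez-Sosa, J.A. (2006). Adaptive control of stochastic systems with unknown disturbance distribution: discounted criteria. *Math. Methods Oper. Res.*, Vol. 63, 443-460.

Hilgert, N. & Minjárez-Sosa, J.A. (2009). Estimation and control of stochastic systems under discounted criterion. In: *Frontiers in Adaptive Control*, S. Cong (Ed.), Chapter 11, InTech.

Lyu, X. & Talwar, K. (2025). Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. *Proc. STOC*; arXiv:2412.14396.

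McSherry, F. & Talwar, K. (2007). Mechanism design via differential privacy. *Proc. FOCS*.

Nissim, K.; Stemmer, U. & Tsfadia, E. (2023). Adaptive data analysis in a balanced adversarial model. *Proc. NeurIPS*.

Pla, C.; Richard, H.; Abeille, M. & Perchet, V. (2026). Minimax PAC bounds for learning in exogenous contextual MDPs. arXiv:2606.25170.

Russo, D. & Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *Proc. AISTATS*.

Schäl, M. (1987). Estimation and control in discounted stochastic dynamic programming. *Stochastics*, Vol. 20, 51-71.

Schulman, L.J. (1992). Communication on noisy channels: a coding theorem for computation. *Proc. FOCS*.

Steinke, T. & Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. *Proc. COLT*.

Steinke, T. & Ullman, J. (2017). Tight lower bounds for differentially private selection. *Proc. FOCS*.

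Xu, A. & Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *Proc. NeurIPS*.
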